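# A short proof that the roof dual of a bi-form equals its rooted noose packing value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boros, Hammer, Sun and Tavares [Discrete Optimization 5 (2008) 501–529] proved a chain of relations between the minimum of a quadratic pseudo-Boolean function, written as a bi-form, and several covering and packing problems in a signed graph. The difficult link is the equality of the roof dual with the maximum value of a fractional packing of rooted nooses. We prove it by writing a linear minorant as a weighted sum of telescoping paths and making the total weight as small as possible. This argument uses no duality theorem, no minimum cut and no earlier result on roof duality. We also give short proofs of the other links, of the $O(n^3)$ max-flow computation of the bound, and of the structure and persistency theorems of the same paper.

*Keywords:* Quadratic unconstrained binary optimization; Roof duality; Signed graphs; Persistency; Network flows

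## 1. Introduction

Maximum cut, maximum 2-satisfiability and the Ising ground state problem all amount to minimizing a quadratic polynomial in 0–1 variables. This problem (QUBO) is equivalent to balancing a weighted signed graph, that is, to removing edges of least total weight so that every remaining cycle has an even number of negative edges [4,7,9].

The *roof dual* of Hammer, Hansen and Simeone [8] is the best lower bound obtained by replacing the quadratic terms with linear minorants. Boros, Hammer, Sun and Tavares [4, Theorem 3.1] placed it at the end of a chain of relaxations of the balancing problem. They showed that it equals the maximum value of a fractional packing of *rooted nooses*, the negative closed walks through a fixed vertex.

In [4], one half of this equality is derived from identities for cubic posiforms and the posiform characterization of the roof dual in [8]. The other half takes three stages. A maximal family of "alternating nooses" is extracted from a linear minorant, the remainder is made "conflict-free" by an elimination procedure, and the elimination is traced back to show that it creates no new noose at the root.

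A second route passes through the network on the literals, which underlies the usual treatments of roof duality [3,5,10,13,14]. The shortest earlier argument known to us follows this route. A minimum cut yields a half-integral point at which no minorant exceeds the capacity of the cut. The max-flow min-cut theorem and the flow decomposition theorem then supply a packing of that value. More general rooted packing and covering problems are treated in [17] by complementary slackness and in [11] by augmentation.

In this paper we prove the equality by one extremal choice. We write the minorant as a sum of differences of literals, attach a path to each difference, and minimize the total weight. No two paths can then be joined end to end, and this immediately gives a binary point at which only the rooted nooses contribute positively. The cancellation of opposite literals and the final choice of the point come from [4, Remark 3.12 and Lemma 3.15], and joining paths is the idea behind flow decomposition. Our contribution is to combine them in a single minimization. It replaces the three stages of [4], and it needs neither the two theorems nor the half-integral point of the second route.

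Section 2 fixes the notation, and Section 3 proves the main theorem for arbitrary positive real weights. The later sections are not needed for that proof. Section 4 gives the max-flow computation of the bound, and Section 5 proves the Structure and Persistency Theorems of [4].

## 2. Notations and definitions

We work with variables $x_0,\dots,x_n$. The *literals* are the variables and their complements $\bar x_i=1-x_i$.

**Definition 2.1.** A *bi-term* is a function $e=|u-v|$, where $u$ and $v$ are literals of two different variables. It is *positive* if it has the form $|x_i-x_j|$, and *negative* if it has the form $|x_i-\bar x_j|$. A *bi-form* is a sum $f=\sum_{e\in E}\alpha_e e$ with real coefficients $\alpha_e>0$ and at most one bi-term on each pair of variables.

On binary vectors $|u-v|=u\bar v+\bar uv$, so this agrees with the definition in [4]. The absolute values also define $f$ on real vectors. Up to an additive constant, every quadratic function of binary $x_1,\dots,x_n$ is a bi-form with $x_0=1$ [4, Remark 2.3].

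Complementing all variables leaves a bi-form unchanged. We therefore reserve the word *point* for vectors $X\in\mathbb R^{n+1}$ with $x_0=1$, and write $\min f$ for the minimum of $f$ over binary points, which is also its minimum over $\{0,1\}^{n+1}$. The value of a literal $u$ at $X$ is denoted by $u(X)$.

**Definition 2.2.** The signed graph $G_f$ has vertices $0,\dots,n$ and one edge for each bi-term of $f$, with the same sign. A *noose* is a closed walk that traverses negative edges an odd number of times. It is *rooted* if it visits the vertex $0$, and it is a *negative cycle* if it repeats no edge. We write $\mathcal N$, $\mathcal N_0$ and $\mathcal C$ for these three families, and $m_N(e)$ for the number of times $N$ traverses $e$.

**Definition 2.3.** The undirected network $N_f$ has the literals as its nodes. Each bi-term $e=|u-v|$ of $f$ gives two edges, $uv$ and $\bar u\bar v$, which *lie over* $e$. For a walk $P=(u_0,\dots,u_k)$ in $N_f$, let $m_P(e)$ count its steps over $e$. Its *mirror* is $\bar P=(\bar u_k,\dots,\bar u_0)$. A *path* is a walk with at least one edge and no repeated node.

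This is the network of [4], the usual double cover of a signed graph [18]. A walk in $G_f$ lifts uniquely to $N_f$ once its first literal is chosen. The lift switches between complemented and uncomplemented literals exactly at the negative edges. Hence the nooses are the images of the walks joining a literal to its complement. Since only multiplicities will matter, we regard rooted nooses as walks from $x_0$ to $\bar x_0$.

**Remark 2.4.** If a noose $N$ lifts to $(u_0,\dots,u_k)$, then

$$N(X):=\sum_{e\in E}m_N(e)\,e(X)=\sum_{j=1}^k|u_{j-1}(X)-u_j(X)|\ \ge\ |u_0(X)-\bar u_0(X)|.$$

Thus $N(X)\ge1$ if $X$ is binary or $N$ is rooted. For a rooted noose, equality holds exactly when the values $u_j(X)$ are non-increasing.

## 3. Roof duality and noose packing

Given a bi-form $f$, the *noose covering* and *noose packing* problems are

$$\min\Big\{\sum_{e\in E}\alpha_ey_e\ :\ \sum_{e\in E}m_N(e)y_e\ge1\ \ (N\in\mathcal N),\quad y\in\{0,1\}^E\Big\},\tag{NC}$$

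$$\max\Big\{w(\xi)=\sum_{N\in\mathcal N}\xi_N\ :\ \sum_{N\in\mathcal N}m_N(e)\xi_N\le\alpha_e\ \ (e\in E),\quad \xi\ge0\Big\}.\tag{NP}$$

Problem (CC) is (NC) with $\mathcal C$ in place of $\mathcal N$. Problem $(\mathrm{NC}^c)$ is (NC) with $y\ge0$ in place of $y\in\{0,1\}^E$. Problem (RNP) is (NP) with $\mathcal N_0$ in place of $\mathcal N$. We denote optimum values by $\omega$, and call a walk *used* if it has positive weight.

Roof duality bounds each product $uv$ of literals from below by $\lambda(u+v-1)$, with its own $\lambda\in[0,1]$. A bi-term $u\bar v+\bar uv$ thereby receives the minorant $(\lambda-\lambda')(u-v)$. Writing $e=|u_e-v_e|$, the resulting minorants of $f$, which we call *roofs*, are

$$L=\sum_{e\in E}t_e(u_e-v_e),\qquad |t_e|\le\alpha_e.\tag{3.1}$$

As in [4, (3.1)], the *roof dual* is

$$\rho(f)=\max_{L\text{ a roof}}\ \ \min_{X\text{ a binary point}}L(X).$$

The convention $x_0=1$ is needed here, since a roof changes sign when all variables are complemented.

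The main theorem of [4] is the following.

**Theorem 3.1.** *For every bi-form $f$,*

$$\min f=\omega(\mathrm{CC})=\omega(\mathrm{NC})\ \ge\ \omega(\mathrm{NC}^c)=\omega(\mathrm{NP})\ \ge\ \omega(\mathrm{RNP})=\rho(f).$$

We begin with the two halves of the last equality.

**Lemma 3.2.** $\omega(\mathrm{RNP})\le\rho(f)$.

**Proof.** Let $\xi$ be feasible for (RNP). Add up $\xi_N(u-v)$ over all steps $(u,v)$ of all rooted nooses $N$. A step over $e$ contributes $\pm\xi_N(u_e-v_e)$, so by feasibility the sum is a roof. It telescopes to $w(\xi)(x_0-\bar x_0)$, which equals $w(\xi)$ at every point. $\square$

**Lemma 3.3.** *For every roof $L$ there are a binary point $X$ and a feasible solution of* (RNP) *of value at least $L(X)$.*

**Proof.** Consider the weightings $\eta\ge0$ of all paths of $N_f$ for which

$$L=\sum_P\eta_P\big(\mathrm{first}(P)-\mathrm{last}(P)\big),\qquad \sum_Pm_P(e)\eta_P\le\alpha_e\quad(e\in E).\tag{3.2}$$

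They form a polytope, which is non-empty because (3.1) is such a representation by one-edge paths with weights $|t_e|$. Choose $\eta$ of least total weight. A path and its mirror enter (3.2) identically, since $u-v=\bar v-\bar u$. By averaging we may therefore assume that $\eta_P=\eta_{\bar P}$.

No used path ends where a used path begins. Otherwise, take used paths from $u$ to $v$ and from $v$ to $z$, and lower both weights by a small $\varepsilon>0$. If $u\ne z$, add $\varepsilon$ to a path from $u$ to $z$ contained in their union. As $(u-v)+(v-z)=u-z$, this preserves (3.2) and reduces the total weight, a contradiction.

Let $S$ be the set of first nodes of used paths. By symmetry the last nodes are their complements, so $S$ contains no complementary pair. Hence there is a binary point $X$ at which all literals of $S\setminus\{x_0\}$ vanish. For a used path from $u$ to $v$, both $u$ and $\bar v$ lie in $S$. Thus $u-v=u+\bar v-1$ is at most $0$ at $X$ unless $u=\bar v=x_0$, in which case it equals $1$ and the path is a rooted noose. Consequently

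$$L(X)\le\sum_{P\text{ from }x_0\text{ to }\bar x_0}\eta_P,$$

and by (3.2) the weights in this sum are feasible for (RNP). $\square$

The remaining relations are routine, and we argue much as in [4]. The last paragraph of the proof is Harary's characterization of balance [9].

**Lemma 3.4.** $\min f=\omega(\mathrm{CC})=\omega(\mathrm{NC})\ge\omega(\mathrm{NC}^c)=\omega(\mathrm{NP})\ge\omega(\mathrm{RNP})$.

**Proof.** Splitting a noose at a repeated vertex gives two shorter closed walks, one of which is a noose. Hence every noose contains a negative cycle, and replacing $\mathcal N$ by $\mathcal C$ does not change the optimum of (NC), $(\mathrm{NC}^c)$ or (NP). The first problem becomes (CC). The other two become a dual pair of feasible finite linear programs, and so have equal optima. Both inequalities hold by inclusion of feasible sets.

For a binary point $X$, the vector $y_e=e(X)$ has cost $f(X)$ and is feasible for (NC) by Remark 2.4.

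Conversely, let $y$ be feasible for (NC), and delete from $N_f$ the edges over every $e$ with $y_e=1$. No literal remains connected to its complement, so complementation pairs off the components. Give the value $1$ to one component of each pair, including the component of $x_0$, and the value $0$ to the other. This defines a binary point with $e(X)\le y_e$ for all $e$. Thus $\min f=\omega(\mathrm{NC})$. $\square$

Lemma 3.3, applied to an optimal roof, gives a feasible solution of (RNP) of value at least $\rho(f)$. Together with Lemmas 3.2 and 3.4, this proves Theorem 3.1.

**Example 1.** The bi-form $f=2|x_0-x_1|+|x_1-x_2|+|x_2-x_3|+|x_3-\bar x_1|$ has the roof

$$L=2(x_0-x_1)+(x_1-x_2)+(x_2-x_3)+(x_3-\bar x_1),$$

written here with total weight $5$. Move one unit from the path $(x_0,x_1)$ to its mirror. The five pieces then join into the rooted noose $(x_0,x_1,x_2,x_3,\bar x_1,\bar x_0)$, which represents $L=x_0-\bar x_0$ with total weight $1$.

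## 4. Rooted noose packing and maximum flows

Give both edges over $e$ the capacity $\alpha_e/2$. A *flow* assigns values $\varphi(u,v),\varphi(v,u)\ge0$ to each edge $uv$, with sum at most its capacity, and is conserved at all nodes except the source $x_0$ and the sink $\bar x_0$. We use two standard facts.

- A flow of value $c\ge0$ is a non-negative combination of directed cycles and source–sink paths, in which the paths have total weight $c$ [1, Section 3.5].
- A maximum flow in a network on $k$ nodes can be found in $O(k^3)$ time [12].

Running times count arithmetic operations and comparisons.

**Theorem 4.1** ([4, Theorem 4.5]). *The maximum flow value in $N_f$ equals $\omega(\mathrm{RNP})$. Hence $\rho(f)$ can be computed in $O(n^3)$ time.*

**Proof.** The paths in a decomposition of a flow are feasible for (RNP), because the two edges over $e$ have total capacity $\alpha_e$. Conversely, given a feasible $\xi$, send $\xi_N/2$ along each $N$ and along its mirror. Each edge over $e$ then carries $\frac12\sum_Nm_N(e)\xi_N\le\alpha_e/2$, and the value of the flow is $w(\xi)$. $\square$

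By renaming the variables, both theorems hold with any vertex as the root.

## 5. Decomposition and persistency

A bi-form $f$ is *gap-free* if $\min f=\rho(f)$. We write $h\preceq f$ if $h$ arises from $f$ by lowering coefficients, possibly to zero.

**Definition 5.1.** For a feasible solution $\xi$ of (RNP), put $h_\xi=\sum_N\xi_NN$, so that $h_\xi\preceq f$. Let $g_\xi$ consist of the terms of $f-h_\xi$ in the component of $G_{f-h_\xi}$ containing $0$, and let $f'_\xi$ consist of its other terms. We call $f=h_\xi+g_\xi+f'_\xi$ the *$\xi$-decomposition*.

The two named theorems of [4] read as follows.

**Structure Theorem.** *For every bi-form $f$ one can find, in $O(n^3)$ time, a decomposition $f=h+g+f'$ into bi-forms with these properties.*

(i) *The bi-form $h$ is gap-free, $\rho(h)=\rho(f)$, and $\rho(h')<\rho(f)$ for every other $h'\preceq h$.*

(ii) *No variable occurs in both $g$ and $f'$. Moreover $\min g=0$, and $h+g$ is gap-free with $\rho(h+g)=\rho(f)$.*

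(iii) *Given $x_0=1$, the equation $g=0$ determines all variables of $g$. It holds at every binary minimizer of $f$.*

(iv) *If $F'$ is any bi-form built from the bi-terms of $f'$, then $h+g+F'$ is a decomposition of $F=h+g+F'$ with the same properties.*

**Persistency Theorem.** *If $\xi$ is any optimal solution of* (RNP)*, then $g_\xi$ vanishes at every binary minimizer of $f$.*

We use the minimax theorem [16]: if a function on a product of two non-empty polytopes is affine in each argument, then its max–min equals its min–max. The next lemma is the familiar primal description of the roof dual [8]; compare the saddle-point formulation in [6, Proposition 2].

**Lemma 5.2.** *For every bi-form $f$, the minimum of $f$ over all real points is $\rho(f)$.*

**Proof.** For an optimal $\xi$ and any point $X$, Remark 2.4 and Theorem 3.1 give

$$f(X)\ge h_\xi(X)\ge w(\xi)=\rho(f).\tag{5.1}$$

On the other hand, $f(X)$ is the maximum of $L(X)$ over all roofs, and each roof attains its minimum on the cube $\{1\}\times[0,1]^n$ at a binary point. By the minimax theorem, the minimum of $f$ on this cube is $\rho(f)$. $\square$

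Next we overwrite a binary point by the rounded part of a fractional optimum. This is the standard device for proving persistency; see [15], [13, Proposition 12] and [4, Lemma 5.14].

**Lemma 5.3.** *Let $\xi$ be optimal for* (RNP)*. For every binary point $X$ there is a binary point $X'$ with*

$$h_\xi(X')\le h_\xi(X),\qquad g_\xi(X')=0,\qquad f'_\xi(X')\le f'_\xi(X).$$

**Proof.** Take a real point $Z$ with $f(Z)=\rho(f)$. Equality in (5.1) shows that every term of $f-h_\xi$ vanishes at $Z$, and that the values at $Z$ are non-increasing along every used noose. Define

$$u(X')=\begin{cases}1&\text{if }u(Z)>\frac12,\\ u(X)&\text{if }u(Z)=\frac12,\\ 0&\text{if }u(Z)<\frac12.\end{cases}$$

This rule respects complements and gives $x_0=1$.

A term $|u-v|$ of $f-h_\xi$ has $u(Z)=v(Z)$, so at $X'$ it either vanishes or has the same value as at $X$. The variables of $g_\xi$ are linked to $x_0$ by such terms. Their values at $Z$ are therefore $0$ or $1$, and $g_\xi(X')=g_\xi(Z)=0$.

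Along a used noose $N$, the values at $X'$ form a block of ones, a possibly empty stretch of unchanged values, and a block of zeros. The values at $X$ also begin with $1$ and end with $0$, so the triangle inequality gives $N(X')\le N(X)$. $\square$

For the Structure Theorem we need a packing that comes from a symmetric acyclic flow. Comparing each literal with its complement in a topological order, as we do below, is the idea of [2].

**Lemma 5.4.** *There are an optimal solution $\xi$ of* (RNP) *and a real point $Y$ with no coordinate equal to $\frac12$, such that the values at $Y$ decrease strictly along every used noose. The bi-form $h_\xi$ can be found in $O(n^3)$ time.*

**Proof.** If $\rho(f)=0$, take $\xi=0$ and $Y=(1,\dots,1)$. Otherwise find a maximum flow $\varphi$ and average it with its mirror, so that $\varphi(u,v)=\varphi(\bar v,\bar u)$.

Number the nodes $1,2,\dots$ by repeating the following round. Start at an unnumbered node and follow arcs of positive flow to unnumbered nodes, until the walk is stuck or closes a cycle $C$.

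- If it is stuck, give its last node the next number.
- If it closes $C$, subtract from $\varphi$ the largest multiple of the circulation $C+\bar C$ that leaves $\varphi\ge0$.

The flow stays symmetric and maximum. Each round numbers a node or empties an arc, so there are $O(n^2)$ rounds. Each takes $O(n)$ time if we maintain lists of the positive arcs leading to unnumbered nodes.

The final numbering $r$ satisfies $r(u)>r(v)$ on every positive arc $(u,v)$. Hence $\varphi$ decomposes into paths alone, and these form an optimal $\xi$. The coefficient of $e$ in $h_\xi$ is the total flow on the two edges over $e$.

Put $p(u)=r(u)-r(\bar u)$. Then $p(\bar u)=-p(u)\ne0$, and by symmetry $p$ decreases strictly along positive arcs. As some path is used, $p(x_0)>p(\bar x_0)$, and so $p(x_0)>0$. The required point is given by

$$u(Y)=\frac12+\frac{p(u)}{2p(x_0)}.\qquad\square$$

**Proof of the Persistency Theorem.** Let $X$ be a binary minimizer, complemented if necessary so that $x_0=1$. Lemma 5.3 gives $f(X)\le f(X')\le f(X)-g_\xi(X)$, whence $g_\xi(X)=0$. $\square$

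**Proof of the Structure Theorem.** Take $\xi$ and $Y$ from Lemma 5.4, and let $f=h+g+f'$ be the $\xi$-decomposition. Given $h$, a graph search finds $g$ and $f'$.

Round $Y$ at the threshold $\frac12$ to a binary point $X$. Its values are non-increasing along every used noose, so $h(X)=w(\xi)=\rho(f)$. By Lemma 5.3 there is a binary point $X'$ with $h(X')\le\rho(f)$ and $g(X')=0$. The packing $\xi$ is feasible for both $b=h$ and $b=h+g$, so in either case

$$\rho(f)=w(\xi)\le\rho(b)\le\min b\le b(X')\le\rho(f).$$

Thus both are gap-free with roof dual $\rho(f)$. Since $g$ and $f'$ share no variable by definition, (ii) holds.

Every term of $h$ is positive at $Y$. If $h'\preceq h$ and $h'\ne h$, Lemma 5.2 therefore gives $\rho(h')\le h'(Y)<h(Y)=\rho(f)$. This completes (i).

Every variable of $g$ is connected to the root by terms of $g$, so $g=0$ determines its value. The Persistency Theorem gives the rest of (iii).

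For (iv), take a real point $Z$ with $f(Z)=\rho(f)$. By (5.1), all terms of $g$ and $f'$ vanish at $Z$, and hence so does $F'$. Thus $\rho(F)\le F(Z)=h(Z)=w(\xi)$. As $\xi$ is feasible for $F$, it is optimal for $F$. The $\xi$-decomposition of $F$ is $h+g+F'$, and the preceding arguments apply to it with the same $Y$. $\square$

The proof of the Persistency Theorem in [4] uses Remark 5.8 of that paper, which asserts that $g_\xi$ has the same variables for all optimal $\xi$ with $h_\xi$ minimal in the sense of (i). That assertion fails as stated, and our proof does not use it.

**Example 2.** Let

$$f=|x_0-x_1|+|x_1-x_2|+2|x_0-x_2|+2|x_2-x_3|+2|x_3-\bar x_0|,$$

and put $N_1=(x_0,x_2,x_3,\bar x_0)$ and $N_2=(x_0,x_1,x_2,x_3,\bar x_0)$. The only negative edge has weight $2$, so the packings $2N_1$ and $N_1+N_2$ are optimal. The values at $(1,\frac34,\frac12,\frac14)$ decrease strictly along both nooses, so both packings give a minimal $h_\xi$ by the argument for (i). However, $g_\xi=|x_0-x_1|+|x_1-x_2|$ for the first and $g_\xi=|x_0-x_2|$ for the second.

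## 6. Conclusions

A roof is a packing of paths between literals, and a rooted noose packing is one whose paths all run from $x_0$ to $\bar x_0$. In a symmetric representation of least total weight, all other paths can be made non-positive at the same binary point. This proves $\omega(\mathrm{RNP})=\rho(f)$ using only the fact that a linear function attains its minimum on a polytope. In the whole of Theorem 3.1, duality enters only through $\omega(\mathrm{NC}^c)=\omega(\mathrm{NP})$, whose two sides are dual linear programs by definition.
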